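# Relative-Error Kernel Clustering for Every Isotropic Kernel Using Weighted Fourier Features

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chitta, Jin and Jain proposed running *k*-means on $m$ random Fourier features, and stated an additive error of $O(1/\sqrt m)$ relative to kernel *k*-means. Later work obtained relative error for smooth kernels, but showed that these features cannot preserve the distances of rough kernels such as the Laplace kernel. We remove the smoothness requirement by reweighting the lengths of the frequencies. For every isotropic kernel, a data-independent map approximates the optimal clustering error with $C$ clusters to within a factor $1+\varepsilon$, plus an additive term $\exp(-\Omega(\varepsilon^2m/\ln C))$. After a near-linear preprocessing step, $m=O(S_n\varepsilon^{-2}\ln C)$ frequencies remove the additive term on any $n$ points. Here $S_n\le 1+\ln n$ is an explicit quantity determined by the kernel. For every isotropic kernel in high dimension, and over a wide range of parameters, we prove a matching lower bound against all weighted schemes with independent uniform directions.**

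***Keywords*—Kernel clustering, Kernel *k*-means, Random Fourier features, Importance sampling, Lower bounds**

## I. Introduction

Kernel *k*-means can separate groups that ordinary *k*-means cannot, but it needs all pairwise kernel values. Chitta, Jin and Jain [1] avoid this cost by mapping each point to $m$ random Fourier features [2] and clustering the images. Their main theorem states an error of $O(1/\sqrt m)$. For a spectral variant they state $O(1/m)$ under an eigengap assumption.

An additive bound says little when the optimal error $E^*$ is small, which is the case when the data cluster well. Cheng et al. [3] obtained a factor $1+\varepsilon$ for kernels that are analytic at the origin. This excludes the Matérn family, and in particular the Laplace kernel $e^{-|x-y|}$. For the latter, we show that the algorithm of [1] can lose a factor of order $\sqrt n$, however large $m$ is.

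We therefore change one step of the algorithm: the length of each frequency is drawn from a tilted distribution, and the feature is reweighted to stay unbiased. Let $\widehat U$ be an optimal *k*-means partition of the new features, and let $E(\widehat U)$ be its true clustering error. We prove three results for every isotropic kernel, with absolute constants and no eigengap assumption.

1. With a data-independent map, with probability $1-\delta$,
$$E(\widehat U)\le(1+\varepsilon)E^*+\exp\Big(1-\frac{c\,\varepsilon^2m}{\ln(C/\delta)}\Big).$$
2. Using a crude estimate of $E^*$, computed in near-linear time, $m=O(S_n\varepsilon^{-2}\ln(C/\delta))$ frequencies give $E(\widehat U)\le(1+\varepsilon)E^*$. The bound does not depend on the spread of the data.
3. This number of frequencies is optimal among schemes with independent uniform directions, in the parameter range of Corollary 1. This holds even if lengths and weights are chosen with full knowledge of the data.

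For Matérn kernels of smoothness $\nu$, the factor $S_n$ is $\Theta(\ln n)$ if $\nu<1$, $\Theta(\ln\ln n)$ if $\nu=1$, and $\Theta(1)$ if $\nu>1$.

Section II reviews earlier work and Section III fixes notation. Section IV gives the algorithms and their guarantees, Section V gives the lower bounds, and Section VI concludes. Proofs are in the Appendix.

## II. Related Work

Linear random projections preserve the *k*-means error of all partitions in $O(\varepsilon^{-2}\ln(C/\varepsilon))$ dimensions [4], which improves the $O(C/\varepsilon^2)$ bound of [5]. They require explicit feature vectors. Nyström methods give relative error for arbitrary kernels [6], [7], but use a number of landmarks at least linear in $C$.

The closest result to ours is that of Cheng et al. [3], which follows work of Chen and Phillips on the Gaussian kernel [8]. For shift-invariant kernels analytic at the origin, they show that $O(\varepsilon^{-2}(\ln^3(C/\delta)+\ln^3(1/\varepsilon)))$ Fourier features preserve the error of every partition. They also show that these features fail to preserve Laplacian kernel distances. For the $\ell_1$ Laplacian kernel they give a separate embedding, whose running time depends on the aspect ratio of the data. Dutta and Dutta [9] treat Gaussian scale mixtures on manifolds. Their bound covers Matérn kernels with $\nu>1$, grows with the intrinsic dimension, and is polynomial in $1/\delta$ for those kernels. For $\nu\le1$ they prove that no number of unweighted features preserves all distances.

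Several of our ingredients come from elsewhere.

- The tilted distribution is an instance of sensitivity sampling [10]. Reweighted Fourier features were used for spectral approximation in [11], [12].
- Spreading frequencies over logarithmically many scales is established practice in random field simulation [13].
- Splitting points into centers and residuals follows [5], and instances made of distant pairs are a standard device in lower bounds for projections.
- One-dimensional projections were used for crude clustering estimates in [14].
- Our separated sequences are the discretizing sequences of quasi-concave functions from interpolation theory [15].

## III. Background

**Kernel *k*-means:** Let $x_1,\dots,x_n\in\mathbb R^d$, $d\ge2$, contain more than $C\ge2$ distinct points. Let $\kappa(x-y)$ be a continuous positive definite kernel with $\kappa(0)=1$ and feature map $\phi$. Put
$$D(x-y)=|\phi(x)-\phi(y)|^2=2-2\kappa(x-y).$$
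For a partition $U$ into at most $C$ clusters, let $P_{ij}=1/n_k$ if $i$ and $j$ lie in a common cluster of size $n_k$, and $P_{ij}=0$ otherwise. The matrix $P$ is symmetric and doubly stochastic, and $|P|_F^2\le C$. The clustering error, normalized as in [1], is
$$E(U)=\frac1{2n}\sum_{i,j}P_{ij}D(x_i-x_j),\qquad E^*=\min_UE(U).\tag{1}$$
For a map $z$, define $\widehat E(U)$ in the same way with $z$ in place of $\phi$. The theorems of [1] are phrased as distances between membership matrices, and their proof passes through the excess error $E(\widehat U)-E^*$. We work with the error itself, since it remains meaningful when the optimum is not unique.

**Isotropic kernels:** The kernel is *isotropic* if $\kappa(x)$ depends only on $|x|$. By Bochner's theorem, $\kappa(x)=\mathbb E\cos(s\,u^\top x)$, where $u$ is uniform on the sphere of radius $\sqrt d$, and $s\ge0$ is independent of $u$ with some law $\mu$. An atom of $\mu$ at $0$ only adds a constant to the kernel, so we assume there is none. Define
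$$f_s(r)=\min\{1,s^2r^2\},\qquad g(r)=\int f_s(r)\,\mu(ds),\qquad \bar g(r)=g(r)/r^2.$$
The function $g$ is continuous and nondecreasing, with $g(0)=0$ and limit $1$ at infinity. The function $\bar g$ is nonincreasing. Lemma 1 in the Appendix shows that
$$\tfrac25\,g(|x|)\le D(x)\le4\,g(|x|).\tag{2}$$
Throughout, $c$ denotes a positive absolute constant that may differ between statements.

## IV. Kernel Clustering using Weighted Fourier Features

A *window* is a pair $(a,b)$ with $0<a\le b\le1$ and $a<1$. It selects the interval of distances $I=\{r>0:a\le g(r)\le b\}$. Define
$$h(s)=\sup_{r\in I}\frac{f_s(r)}{g(r)},\qquad S(a,b)=\int h\,d\mu,\qquad S_n=\sup_{b/a\le n}S(a,b).\tag{3}$$
The supremum in $h(s)$ is attained at the point of $I$ nearest to $1/s$.

**Algorithm 1: Weighted Fourier clustering**

Input: the data, a window $(a,b)$, and integers $m$ and $C$.

1. With $S=S(a,b)$, draw $s_1,\dots,s_m$ from $h\,d\mu/S$ and $u_1,\dots,u_m$ uniformly from the sphere of radius $\sqrt d$, all independently.
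2. Set $\alpha_l=S/(m\,h(s_l))$ and compute
$$z(x)=\big(\sqrt{\alpha_l}\cos(s_lu_l^\top x),\ \sqrt{\alpha_l}\sin(s_lu_l^\top x)\big)_{l=1}^m.\tag{4}$$
3. Run a *k*-means algorithm on $z(x_1),\dots,z(x_n)$ and return its partition $\widehat U$.

The quantity $S$ controls the number of frequencies, and it is always small.

*Proposition 1:* For every isotropic kernel, $1\le S(a,b)\le1+\ln(b/a)$. If $1-\kappa(x)=O(|x|^2)$, then $S_n$ is bounded in $n$. This includes the Gaussian kernel and the Matérn kernels with $\nu>1$. For Matérn kernels, $S_n=\Theta(\ln\ln n)$ if $\nu=1$ and $S_n=\Theta(\ln n)$ if $\nu<1$, with constants depending only on $\nu$.

The next theorem shows that every partition either has its error preserved or is expensive in both spaces.

*Theorem 1:* Let $\kappa$ be isotropic and $\varepsilon,\delta\in(0,1)$. Suppose that $b=1$ or $b\ge200n(E^*+a)$, and that
$$m\ge c\,S(a,b)\,\varepsilon^{-2}\ln(C/\delta).$$
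With probability at least $1-\delta$, every partition $U$ satisfies
$$|\widehat E(U)-E(U)|\le\varepsilon\,(E(U)+a),\tag{5}$$
unless $b<1$ and both $E(U)$ and $\widehat E(U)$ are at least $b/(32n)$.

To remove the additive term, it is enough to know $E^*$ within a factor polynomial in $n$.

**Algorithm 2: Window selection**

1. Draw $G\sim\mathcal N(0,I_d)$ and sort the numbers $G^\top x_i$. Let $\Gamma$ be the $C$-th largest gap between consecutive values, and set $\tau=g(\Gamma/(2n))/(5n)$.
2. Repeat step 1 independently $O(\ln(2/\delta))$ times, and let $a$ be the median value of $\tau$.
3. Return $a$ and $b=\min\{1,2^{18}n^{11}a\}$.

*Theorem 2:* Let $\kappa$ be isotropic and $\varepsilon,\delta\in(0,1)$. Suppose that step 3 of Algorithm 1 returns $\widehat U$ with $\widehat E(\widehat U)\le\rho\min_U\widehat E(U)$, where $\rho\ge1$.

(a) For any $a\in(0,1)$, use the window $(a,1)$ and $m\ge c\,\varepsilon^{-2}\ln(C/\delta)\ln(e/a)$. With probability at least $1-\delta$,
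$$E(\widehat U)\le\rho\big((1+\varepsilon)E^*+\varepsilon a\big).$$

(b) Let $\rho\le n$. Use the window of Algorithm 2 and $m\ge c\,S_n\,\varepsilon^{-2}\ln(C/\delta)$. With probability at least $1-\delta$,
$$E(\widehat U)\le\rho(1+\varepsilon)E^*.$$

Solving for $a$ in part (a) gives the exponential bound of the Introduction. For isotropic analytic kernels, part (b) replaces the cubed logarithms of [3] by $\ln(C/\delta)$. It also covers the non-analytic isotropic kernels, to which the clustering theorem of [3] does not apply.

**Computational Complexity:** We assume that $g$ can be evaluated and that $h\,d\mu/S$ can be sampled. Both are one-dimensional tasks that depend only on the kernel and the window. The proofs remain valid if $h$ is replaced by a larger function and $S$ by its integral, so constant-factor upper estimates of $h$ suffice.

Algorithm 2 takes $O((nd+n\ln n)\ln(2/\delta))$ time, and the features take $O(ndm)$ time. The reduction to Euclidean *k*-means therefore costs $O(nd\,\varepsilon^{-2}\ln n\ln(C/\delta))$ for every isotropic kernel. A further projection [4] reduces the dimension to $O(\varepsilon^{-2}\ln(C/(\varepsilon\delta)))$, so the factor $S_n$ need not enter the *k*-means iterations.

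## V. Optimality Analysis

### A. Reweighting is necessary

*Proposition 2:* Let $\kappa(x)=e^{-|x|}$ and $C=2$. For every $m$ and every even $k\ge2$, there is a data set of $n=k^2+1$ points with the following property. With probability at least $1/2$, the optimal partition $\widehat U$ of $m$ unweighted Fourier features satisfies
$$E(\widehat U)\ge\max\Big\{\frac k8E^*,\ \frac1{16(k+1)m}\Big\}.$$

Thus neither part of Theorem 2 holds for the algorithm of [1]. At any fixed approximation factor, its additive term is $\Omega(1/m)$ in the worst case.

### B. The number of frequencies is optimal

An *isotropic scheme* chooses positive weights $\alpha_l$ and positive lengths $s_l$ in any way, possibly at random and with full knowledge of the data. It then draws independent uniform directions $u_l$ and uses the map (4). Algorithm 1 and the RFF algorithm of [1] are examples.

*Theorem 3:* There are absolute constants $\varepsilon_0,C_0,c>0$ for which the following holds. Let $0<\varepsilon\le\varepsilon_0$, $C\ge C_0$ and $d\ge1000C^2/\varepsilon^2$. Let $\kappa$ be any isotropic kernel on $\mathbb R^d$, and let $0<a\le b\le1/80$. There is a data set of at most $10Cb/(\varepsilon a)$ points, with $E^*\ge a/C$, on which every isotropic scheme needs
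$$m\ge c\,\min\{S(a,b),\sqrt C\}\;\varepsilon^{-2}\ln C$$
for an exact minimizer $\widehat U$ of $\widehat E$ to satisfy $E(\widehat U)\le(1+\varepsilon)E^*$ with probability at least $1/2$.

The theorem asks only that the returned partition be good. It does not require the scheme to preserve any error value.

*Corollary 1:* Let $\varepsilon,C,d,\kappa$ be as in Theorem 3, and let $(10C/\varepsilon)^2\le n\le e^{\sqrt C}$. The least $m$ with which an isotropic scheme achieves this guarantee on all data sets of at most $n$ points is
$$\Theta(S_n\,\varepsilon^{-2}\ln C),$$
with absolute constants.

## VI. Conclusions

Reweighting the lengths of Fourier frequencies turns the additive guarantee of [1] into a relative one for every isotropic kernel. The cost of a rough kernel is the factor $S_n\le1+\ln n$, and in the range of Corollary 1 this factor is exact up to constants for each kernel.

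Our upper bounds extend by a linear change of variables to elliptical kernels, but they do not cover all shift-invariant kernels. Our lower bound leaves open whether correlated or data-dependent directions can do better, and what the exact count is for small $C$ or $d$. We have not evaluated the method empirically.

## Appendix

### Auxiliary Lemmas

*Lemma 1:* Let $\xi$ be a coordinate of $u$, and let $\sigma>0$. Then
$$2-2\cos\sigma\xi\le\min\{1,\sigma^2\}(4+\xi^2),\qquad \frac25\le\frac{\mathbb E(2-2\cos\sigma\xi)}{\min\{1,\sigma^2\}}\le4.$$
Moreover, $\mathbb E(4+\xi^2)^p\le4^{p+1}p!$ for all integers $p\ge1$. In particular, (2) holds.

*Proof:* We have $\mathbb E\xi^2=1$, and the even moments of $\xi$ are at most those of a standard Gaussian. Hence $\mathbb E(4+\xi^2)^p\le4^pp!\,\mathbb Ee^{1+\xi^2/4}\le4^pp!\,e\sqrt2$. The other upper bounds follow from $2-2\cos y\le\min\{4,y^2\}$.

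For $\sigma\le1$, the inequality $2-2\cos y\ge y^2-y^4/12$ gives an expectation of at least $3\sigma^2/4$. For $\sigma\ge1$ it suffices to show $|\mathbb E\cos\sigma\xi|\le4/5$. If $d\ge3$, then $\xi$ has a symmetric unimodal density $q$ with $q(0)\le(2\pi)^{-1/2}$. Writing $q$ as a mixture of centered uniform densities gives $|\mathbb E\cos\sigma\xi|\le2q(0)/\sigma\le4/5$. If $d=2$, the expectation is the Bessel value $J_0(\sqrt2\sigma)$, and the classical bound $|J_0(y)|\le\sqrt{2/(\pi y)}$ applies. ∎

For an interval $T$ of distances, write $S(T)=\int\sup_{r\in T}(f_s(r)/g(r))\,\mu(ds)$. This is subadditive under unions. For $K>1$, call $r_1<\dots<r_L$ *$K$-separated* if $g(r_{j+1})\ge Kg(r_j)$ and $\bar g(r_{j+1})\le\bar g(r_j)/K$ for all $j<L$.

*Lemma 2:* We have
$$S([r,r'])\le1+\ln\min\Big\{\frac{g(r')}{g(r)},\frac{\bar g(r)}{\bar g(r')}\Big\}.\tag{6}$$
The interval $I$ of a window contains a $K$-separated sequence of length at least $S(a,b)/(1+\ln K)$.

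*Proof:* Since $f_s$ and $g$ are nondecreasing, every $y\in[r,r']$ satisfies
$$\frac{f_s(y)}{g(y)}\le\frac{f_s(r)}{g(r)}+\int_r^{r'}\frac{f_s'(t)}{g(t)}\,dt.$$
The integral of the right side over $\mu$ is $1+\ln(g(r')/g(r))$. For the other bound, apply the same argument to the nonincreasing functions $f_s(t)/t^2$ and $\bar g(t)$, starting from $r'$.

Next let $r_1=\min I$, and let $r_{j+1}$ be the first point of $I$ satisfying both separation conditions, if there is one. The process stops because $g\le1$. These $L$ points cut $I$ into $L$ intervals with left endpoints $r_j$. By (6) and monotone convergence, each has $S\le1+\ln K$. ∎

*Lemma 3:* Let $r_1<\dots<r_L$ be $K$-separated, and put $r_0=0$, $r_{L+1}=\infty$. Let $H(r)=\int f_s(r)\,\mu'(ds)$ for a nonzero finite measure $\mu'$ on $(0,\infty)$. Suppose the numbers $H(r_j)/g(r_j)$ are within a factor $K/4$ of one another. Then the bands $B_j=(1/r_{j+1},1/r_{j-1})$ satisfy
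$$\int_{B_j}f_s(r_j)\,\mu'(ds)\ge H(r_j)/2,$$
and each $s$ lies in at most two bands.

*Proof:* The lengths $s\ge1/r_{j-1}$ contribute at most $H(r_{j-1})\le H(r_j)/4$ to $H(r_j)$. The lengths $s\le1/r_{j+1}$ contribute at most $H(r_{j+1})r_j^2/r_{j+1}^2\le H(r_j)/4$. Bands whose indices differ by two or more are disjoint. ∎

We also use a standard fact. If a multiset in a Hilbert space has more than $C$ distinct points, every optimal partition has exactly $C$ clusters and keeps coincident points together. Indeed, suppose a point occurs in two clusters. Both centroids are then nearest to it, so moving one copy preserves optimality, which forces both centroids to equal that point. Merging these two clusters and splitting a cluster of positive error would then lower the error. The fact applies almost surely to the images under (4), since distinct points almost surely have distinct images.

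### Proofs of Theorems

#### Proof of Proposition 1

A single $r\in I$ gives $S\ge1$, and (6) gives $S\le1+\ln(b/a)$. By (6), distances $r\ge1$ contribute at most $1+\ln(1/g(1))$. If $1-\kappa=O(|x|^2)$, then $\bar g$ is bounded above and below on $(0,1]$, so these distances also contribute $O(1)$.

Rescaling the bandwidth does not change $S_n$. For Matérn kernels, (2) and the expansion of $\kappa$ at zero give, for $r\le1$,
$$g(r)\asymp r^{2\nu}\ \ (\nu<1),\qquad g(r)\asymp r^2\ln(e/r)\ \ (\nu=1),\qquad g(r)\asymp r^2\ \ (\nu>1).$$
If $\nu=1$, $r<r'\le1$ and $g(r')/g(r)\le n$, then $r'/r=O(n)$. Hence $\bar g(r)/\bar g(r')=O(\ln n)$, and $S_n=O(\ln\ln n)$.

For the lower bounds, Lemma 3 with $\mu'=\mu$ and $K=4$ gives $\int_{B_j}h\,d\mu\ge1/2$. So a $4$-separated sequence of length $L$ in $I$ forces $S\ge L/4$. For a large constant $A$, use the distances $A^{-j}$ if $\nu<1$ and $\exp(-A^j)$ if $\nu=1$. A window of ratio $n$ can hold $\Omega(\ln n)$ of the former and $\Omega(\ln\ln n)$ of the latter. ∎

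#### Proof of Theorem 1

Put $S=S(a,b)$, $t=\varepsilon/103$ and $\lambda=\ln(7C^2/\delta)$. We may assume $m\ge264S\lambda/t^2$.

*Step 1: two differences.* Extend $\phi$ and $z$ linearly to formal combinations of symbols $e_x$, and define the symmetric bilinear form
$$\mathcal B(v,v')=\langle z(v),z(v')\rangle-\langle\phi(v),\phi(v')\rangle.$$
It has mean zero. Call $v=e_x-e_y$ *short* if $r=|x-y|$ satisfies $g(r)\le b$, and put $N(v)=\max\{g(r),a\}$.

For short $v$ we have $f_s(r)\le h(s)N(v)$. This is (3) when $r\in I$, and it follows by monotonicity when $r<\min I$. The quantity $|z(v)|^2$ is the average of $m$ independent copies of
$$Y_v=\frac S{h(s)}(2-2\cos(sr\xi))\le\frac{Sf_s(r)}{h(s)}(4+\xi^2).$$
The factor $Sf_s(r)/h(s)$ is independent of $\xi$, is at most $SN(v)$, and has mean $g(r)\le N(v)$. By Lemma 1,
$$\mathbb EY_v^p\le4^{p+1}p!\,S^{p-1}N(v)^p.\tag{7}$$

For short $v,v'$, the quantity $\langle z(v),z(v')\rangle/\sqrt{N(v)N(v')}$ is an average of $m$ independent copies of a variable $T$. By Cauchy–Schwarz and (7),
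$$\mathbb E|T|^p\le\tfrac{p!}2(128S)(4S)^{p-2}\qquad(p\ge2).$$
Under this condition, Bernstein's inequality [16, Sec. 2.8] bounds the probability that the average deviates from its mean by $y$ or more by $2\exp(-my^2/(S(256+8y)))$. Thus $Q(v,v')=|\mathcal B(v,v')|/\sqrt{N(v)N(v')}$ satisfies
$$\Pr(Q\ge yt)\le2e^{-\lambda y}\quad(y\ge1),\qquad \mathbb E(Q-t)_+^2\le\frac{4t^2e^{-\lambda}}{\lambda^2}\le t^2e^{-\lambda}.\tag{8}$$

Now let $v$ be *long*, that is, not short. Then $b<1$ and $r>r_+=\max I$. The variable $Y_vf_s(r_+)/f_s(r)$ is at most $Y_v$. It satisfies (7) with $b$ in place of $N(v)$, and its mean is at least $2b/5$ by Lemma 1. Hence
$$\Pr(|z(v)|^2<b/4)\le2e^{-\lambda}.\tag{9}$$

*Step 2: the good event.* In each cluster of an optimal partition, choose as *anchor* the data point with the least total squared kernel distance to that cluster. Let $o_i$ be the anchor of $x_i$. Averaging over the possible anchors gives
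$$\sum_iD(x_i-o_i)\le2nE^*.$$
Put $v_i=e_{x_i}-e_{o_i}$ and $v_{ij}=e_{o_i}-e_{o_j}$. By (2) and the assumption on $b$, each $v_i$ is short. With $N_i=N(v_i)$,
$$W:=\sum_iN_i\le5n(E^*+a).$$
Let $\mathcal V$ be the set of short anchor differences, so $|\mathcal V|\le C^2$. Let $Q_i$ be the maximum of $Q(v_i,v)$ over $v\in\mathcal V\cup\{v_i\}$. Consider the following events.

1. $Q(v,v)\le t$ for all $v\in\mathcal V$.
2. $\sum_iN_iQ_i^2\le4t^2W$.
3. $\sum_{i,j}N_iN_j(Q(v_i,v_j)-t)_+^2\le t^2W^2/C$.
4. $|z(v)|^2\ge b/4$ for every long anchor difference $v$.

Events 1 and 4 each fail with probability at most $2C^2e^{-\lambda}$, by (8) and (9). Since $Q_i^2\le2t^2+2\sum_v(Q(v_i,v)-t)_+^2$, Markov's inequality and (8) show that event 2 fails with probability at most $(C^2+1)e^{-\lambda}$. Likewise, event 3 fails with probability at most $Ce^{-\lambda}$. The total is at most $\delta$. Assume from now on that all four events hold.

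*Step 3: partitions that use only short differences.* Suppose that $v_{ij}$ is short whenever $P_{ij}>0$. This is always so if $b=1$. Expanding $e_{x_i}-e_{x_j}=v_i-v_j+v_{ij}$ in (1) gives
$$\begin{aligned}2n(\widehat E(U)-E(U))={}&2\sum_i\mathcal B(v_i,v_i)-2\sum_{i,j}P_{ij}\mathcal B(v_i,v_j)\\&+4\sum_{i,j}P_{ij}\mathcal B(v_i,v_{ij})+\sum_{i,j}P_{ij}\mathcal B(v_{ij},v_{ij}).\end{aligned}$$
We have $D(o_i-o_j)\le3(D(x_i-o_i)+D(x_i-x_j)+D(x_j-o_j))$. With (2), this gives
$$V:=\sum_{i,j}P_{ij}N(v_{ij})\le na+\tfrac{15}2(4nE^*+2nE(U))\le45n(E(U)+a).$$
We bound the four sums in absolute value.

- By event 2 and Cauchy–Schwarz, the first is at most $\sum_iN_iQ_i\le2tW$.
- By $Q\le t+(Q-t)_+$ and event 3, the second is at most $t\sum_{i,j}P_{ij}\sqrt{N_iN_j}+|P|_F\,tW/\sqrt C\le2tW$.
- By event 2, the third is at most $\sum_{i,j}P_{ij}Q_i\sqrt{N_iN(v_{ij})}\le2t\sqrt{WV}$.
- By event 1, the fourth is at most $tV$.

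Therefore
$$2n|\widehat E(U)-E(U)|\le t(8W+8\sqrt{WV}+V)\le205\,tn(E(U)+a),$$
which proves (5).

*Step 4: the remaining partitions.* Otherwise $b<1$, and some cluster contains $i,j$ with $v_{ij}$ long. Both $|\phi(v_{ij})|$ and $|z(v_{ij})|$ are at least $\sqrt b/2$, by (2) and event 4. For every $k$, both $|\phi(v_k)|^2$ and $|z(v_k)|^2$ are at most
$$2nE^*+2tW\le3n(E^*+a)\le b/64.$$
So $x_i$ and $x_j$ are at distance at least $\sqrt b/4$ in both spaces. Their cluster contributes at least $b/(32n)$ to each error. ∎

#### Proof of Theorem 2

Let $U^*$ minimize $E$. If (5) holds with accuracy $\varepsilon'\le1/3$ for both $U^*$ and $\widehat U$, then
$$E(\widehat U)\le\frac{\rho((1+\varepsilon')E^*+\varepsilon'a)+\varepsilon'a}{1-\varepsilon'}\le\rho\big((1+3\varepsilon')E^*+3\varepsilon'a\big).\tag{10}$$
Part (a) follows from Theorem 1 and Proposition 1 with $\varepsilon'=\varepsilon/3$.

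For part (b), consider one run of step 1 of Algorithm 2. For a given pair, each inequality in
$$\frac{|x_i-x_j|}{4n^2}\le|G^\top(x_i-x_j)|\le2n|x_i-x_j|$$
fails with probability at most $1/(4n^2)$. So all of them hold with probability at least $3/4$. Assume that they do.

The $C$ largest gaps separate $C+1$ points whose mutual distances are at least $\Gamma/(2n)$. Two of them share a cluster in any partition, so $E^*\ge\tau$ by (2). Cutting at the $C-1$ largest gaps gives clusters of diameter at most $4n^3\Gamma$. Since $\bar g$ is nonincreasing,
$$E^*\le2g(4n^3\Gamma)\le640n^9\tau.$$

By a Chernoff bound, the median satisfies $a\le E^*\le640n^9a$ with probability at least $1-\delta/2$. In that case, either $b=1$ or $b\ge400n^2E^*\ge200n(E^*+a)$. Also $b/a\le n^{29}$, so $S(a,b)\le29S_n$ by subadditivity.

Apply Theorem 1 with accuracy $\varepsilon'=\varepsilon/6$ and failure probability $\delta/2$. If $b<1$, then $b/(32n)\ge12nE^*$, so $U^*$ satisfies (5). It follows that $\widehat E(\widehat U)\le n(1+2\varepsilon')E^*<b/(32n)$, so $\widehat U$ satisfies (5) as well. If $b=1$, all partitions satisfy (5). Now use (10) and $a\le E^*$. ∎

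#### Proof of Proposition 2

Let $r=1/(2m(k+1))$. On a line, place $k^2/2$ points at $0$, another $k^2/2$ at $r$, and one point at $(k+1)r$. The components of the frequencies along the line are standard Cauchy. With probability at least $1-1/\pi$, all of them have modulus at most $2m$.

On this event every phase difference is at most $1$. Hence, for a common $A>0$, points at distance $y$ have squared feature distance in $[\frac{11}{12}Ay^2,Ay^2]$. Joining the two heavy locations gives $n\widehat E\le Ak^2r^2/4$. Joining the single point to either of them gives $n\widehat E\ge\frac{11}{24}Ak^2r^2$. So $\widehat U$ joins the heavy locations, and
$$nE(\widehat U)=\tfrac{k^2}2(1-e^{-r})\ge k^2r/4,\qquad nE^*\le2kr.$$
Both bounds follow, using $n\le2k^2$. ∎

#### Proof of Theorem 3

We first show that reliable comparisons at a single scale need many frequencies.

*Lemma 4:* There are absolute constants $R\ge20$, $M_0$ and $\gamma_0\in(0,1)$ with the following property. Let $\beta_l,\sigma_l>0$, let $G_l$ be independent standard Gaussians, and put
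$$Z_l=\frac{2-2\cos\sigma_lG_l}{\min\{1,\sigma_l^2\}},\qquad F=\sum_{l=1}^m\beta_lZ_l,\qquad H=\sum_{l=1}^m\beta_l.$$
Let $X$ be the maximum of $R$ independent copies of $F$, and $Y$ the minimum of $M\ge M_0$ further copies.

(i) Each of the events $X\ge H/3$ and $Y\le4H$ has probability at least $0.99$.

(ii) Suppose $0<\gamma\le\gamma_0$ and $\Pr(X\le(1+\gamma)Y)>0.1$. Then every set $B$ with $\sum_{l\in B}\beta_l\ge H/2$ has $|B|\ge c\gamma^{-2}\ln M$.

*Proof:* Each $Z_l$ has a continuous distribution, with $3/4\le\mathbb EZ_l\le2$ and $\mathbb EZ_l^2\le16$. The Paley–Zygmund and Markov inequalities give $\Pr(F\ge H/3)\ge0.01$ and $\Pr(F\le4H)\ge1/2$. This proves (i) for large $R$ and $M_0$.

Let $Z_l'$ be an independent copy of $Z_l$. The quantity $\mathbb E(Z_l-Z_l')_+$ is positive and continuous in $\sigma_l$. It has positive limits at $0$ and $\infty$, because $Z_l$ is uniformly integrable and converges in law to $G_l^2$ and to $2-2\cos\Theta$, respectively, with $\Theta$ a uniform angle. So it is at least an absolute constant $c_1>0$.

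Put $\ell=\ln M\ge1$. If $m\le\ell$, set all $\pi_l=1$. Otherwise set $\pi_l=\min\{1,\theta\beta_l\}$, with $\theta$ chosen so that $\sum_l\pi_l^2=\ell$. We claim that $A=\sum_l\beta_l\pi_l$ satisfies
$$A\ge\max_l\beta_l,\qquad A\ge\tfrac H4\min\{1,\sqrt{\ell/|B|}\}.\tag{11}$$
This is clear if $m\le\ell$. Otherwise $A\ge\sum_l\pi_l^2/\theta=\ell/\theta$. Each $l$ has either $\pi_l=1$ or $\beta_l<1/\theta$, which gives the first bound. If the indices in $B$ with $\pi_l=1$ have total weight at least $H/4$, then $A\ge H/4$. If not, the other indices in $B$ have weight at least $H/4$, and Cauchy–Schwarz gives $A\ge\theta H^2/(16|B|)$. Multiplying this by $A\ge\ell/\theta$ proves (11).

Form $F'$ from $F$ by replacing each $Z_l$ with $\min\{Z_l,Z_l'\}$, independently with probability $\pi_l$. Then $\Delta=F-F'\ge0$ satisfies
$$\mathbb E\Delta\ge c_1A,\qquad\mathbb E\Delta^2\le16\sum_l\beta_l^2\pi_l+4A^2\le20A^2.$$
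By Paley–Zygmund, $\Pr(\Delta\ge c_1A/2)\ge2p$, where $p=c_1^2/160$. Choose $y$ with $\Pr(F>y)=p$. Then $y\le2H/p$ and $\Pr(F'\le y-c_1A/2)\ge p$.

Let $\Phi_l$ be the distribution function of $Z_l$. The modified variable has density $1+\pi_l(1-2\Phi_l)$ with respect to the law of $Z_l$, and this density has second moment $1+\pi_l^2/3$. The joint density thus has second moment at most $M^{1/3}$. By Cauchy–Schwarz,
$$\Pr(F\le y-c_1A/2)\ge p^2M^{-1/3}.$$

For large $R$ and $M_0$, we therefore have $X>y$ and $Y\le y-c_1A/2$ with probability at least $0.98$. This event meets the event $X\le(1+\gamma)Y$, so $c_1A/2\le\gamma y\le2\gamma H/p$. By (11),
$$\min\{1,\sqrt{\ell/|B|}\}\le16\gamma/(c_1p).$$
Taking $\gamma_0<c_1p/16$ proves (ii). ∎

*The data set.* Put $K=23040$, $\eta=180R\varepsilon$, $\gamma=\eta+4\varepsilon$, $\tau=b/\varepsilon$ and $M=\lfloor\sqrt C/4\rfloor$. Choose $\varepsilon_0$ and $C_0$ so that $\gamma\le\gamma_0$, $M\ge M_0$ and $C\ge4R^2$. By Lemma 2, $I$ contains a $K$-separated sequence $r_1,\dots,r_L$ with
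$$c\min\{S(a,b),\sqrt C\}\le L\le\sqrt C.$$
Let $D_j$ be the value of $D$ at distance $r_j$, so that $2a/5\le D_j\le4b=4\varepsilon\tau$. For each scale $j$, create the following pairs of locations at distance $r_j$:

- $R$ *cheap* pairs, with $\lceil\tau/D_j\rceil$ points at each location;
- $M$ *costly* pairs, with $\lceil(1+\eta)\tau/D_j\rceil$ points at each location.

There are at most $C$ pairs. Align them with distinct axes among the first $C$ coordinate axes. Since $LR+2LM\le C$, we can add single locations, with $\lceil\tau/D_1\rceil$ points each, until there are exactly $C+LR\le2C$ locations. Place the pairs and singles so far apart that $D\ge1/5$ between any two locations that do not form a pair. Each multiplicity lies between $20\tau$ and $5\tau/a$, so $n\le10Cb/(\varepsilon a)$.

*Good partitions.* We measure errors here without the factor $1/n$. A cheap pair, taken as a cluster, has error in $[\tau/2,(1+4\varepsilon)\tau/2]$. A costly pair has error at least $(1+\eta)\tau/2$. In any other group of $k\ge2$ locations, at least $k(k-1)/4$ of the pairs of locations have $D\ge1/5$. Deleting points cannot raise the error of a cluster, so such a group has error at least
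$$\frac{20\tau}k\cdot\frac{k(k-1)}{20}=(k-1)\tau.$$

A partition of the locations into $C$ groups has $\sum(k-1)=LR$. If $q$ of the cheap pairs fail to be groups, its error is therefore at least $(LR+\eta q)\tau/2$. It follows that
$$LR\tau/2\le nE^*\le(1+4\varepsilon)LR\tau/2,$$
and in particular $E^*\ge a/C$. A $(1+\varepsilon)$-approximate partition has $\eta q\le6\varepsilon LR$, that is, $q\le L/30$.

Call a scale *clean* if its cheap pairs are groups and the locations of its costly pairs are singleton groups. At most $2q$ locations lie in groups that are neither singletons nor cheap pairs. So at most $3q\le L/10$ scales are not clean.

Let $X_j$ be the largest squared feature distance of a cheap pair at scale $j$, and $Y_j$ the smallest squared feature distance of a costly pair at that scale. Suppose scales $j$ and $k$ are clean in $\widehat U$. Splitting a cheap pair of scale $j$ and joining a costly pair of scale $k$ cannot lower $\widehat E$. Hence
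$$X_j/D_j\le(1+\gamma)\,Y_k/D_k.\tag{12}$$
If the scheme succeeds with probability at least $1/2$, we can thus fix its weights and lengths so that, with probability at least $1/2$ over the directions, (12) holds for all $j,k$ in some set of at least $0.9L$ scales.

*Counting frequencies.* We may assume $m\le C/\varepsilon^2$, since otherwise the claim holds. Diaconis and Freedman [17] show that, for $C\le d-4$, the first $C$ coordinates of $u$ are within total variation distance $2(C+3)/(d-C-3)$ of a standard Gaussian vector. Replacing these coordinates by Gaussians in all $m$ directions changes probabilities by less than $0.01$. After this replacement, $(X_j,Y_j)$ is distributed as in Lemma 4, with $\sigma_l=s_lr_j$, $\beta_l=\alpha_lf_{s_l}(r_j)$, and total weight
$$H_j=\sum_l\alpha_lf_{s_l}(r_j).$$

Let $p_{jk}$ be the probability that (12) holds for the three ordered pairs $(j,j)$, $(j,k)$ and $(k,j)$. The average of $p_{jk}$ over all $j,k$ is at least $0.49\cdot0.81>0.39$. So for some $k$, the set $J=\{j:p_{jk}>0.1\}$ has at least $L/4$ elements.

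For $j\in J$, the event defining $p_{jk}$ meets the intersection of the four events of Lemma 4(i) at scales $j$ and $k$. Hence $H_j/D_j$ and $H_k/D_k$ are within a factor $24$ of each other. By (2), the numbers $H_j/g(r_j)$, $j\in J$, are within a factor $10\cdot24^2=K/4$ of one another.

Apply Lemma 3 to the subsequence indexed by $J$, with $\mu'$ giving mass $\alpha_l$ to $s_l$. The band of scale $j$ carries at least half of $H_j$. By Lemma 4(ii), it contains at least $c\gamma^{-2}\ln M$ of the lengths $s_l$, counted with multiplicity. Each length lies in at most two bands, so
$$m\ge\tfrac L8\,c\,\gamma^{-2}\ln M,$$
which proves the theorem. ∎

#### Proof of Corollary 1

The upper bound is Theorem 2(b) with $\delta=1/2$. For the lower bound, subadditivity gives $S_n\le2S_{\sqrt n}$. Removing the part of a window above $1/80$ lowers $S$ by at most $1+\ln80$, and every window has $S\ge1$. So some window with $b\le1/80$ and $b/a\le\sqrt n$ has $S(a,b)\ge cS_n$. The corresponding data set of Theorem 3 has at most $10C\sqrt n/\varepsilon\le n$ points. Finally, $S_n\le1+\ln n\le2\sqrt C$. ∎
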